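# No Analytic Kernel Function of Quadratic Growth Is Best: Two Iterations versus $\Omega(\sqrt n)$ in Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel function built from the Clayton copula generator was recently reported to be best or tied-best on every instance of a benchmark. We prove that, among real-analytic kernels of quadratic growth, no kernel dominates a non-proportional one, even up to a factor $o(\sqrt n)$.

Given one such kernel and finitely many others that are not multiples of it, we construct linear optimization problems with arbitrarily many variables $n$ and the centered start $x=s=e$. The large-update method with the given kernel reaches an exact optimal solution in two iterations. The first step goes a fixed fraction, close to one, of the way to the boundary, and the second goes to the boundary. Each of the other kernels, with a fixed update parameter and a threshold $\mathcal O(n)$, needs

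$$\Omega(\sqrt n)$$

iterations to halve the duality gap, however its step sizes are chosen. If the given kernel is not logarithmic, the same bound holds for the classical Newton direction with arbitrary centering parameters in $[0,1]$ and step sizes in $(0,1]$, and there its order is optimal. In the other direction, the logarithmic kernel can beat by the same margin all Clayton kernels whose parameter is bounded away from zero. All results assume exact real arithmetic and a common primal and dual step size.

**Keywords:** interior-point methods, kernel functions, linear optimization, iteration lower bounds, Clayton copula.

## 1 Introduction and Historical Background

In a primal-dual interior-point method (IPM), the kernel function decides how strongly each complementarity product is pulled toward its target. Many kernels have been proposed, in the hope that some of them give better search directions than others.

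Polynomial IPMs began with Karmarkar [8]. The classical primal-dual Newton direction of Kojima, Mizuno, and Yoshise [9] underlies the short-step, long-step, and Mizuno–Todd–Ye methods [10, 14]. Peng, Roos, and Terlaky [12] replaced its logarithmic kernel by self-regular ones and obtained the large-update bound $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$. Bai, El Ghami, and Roos [4] gave a general scheme for deriving and comparing such bounds.

Bounibane and Bounibane [5] recently attained the same order with a kernel containing the generator of the Clayton copula. They also report that, with the best of five parameter choices, it is best or tied-best against 54 competing configurations on each of their 80 reported instances. This raises two questions that upper bounds cannot answer. Can one kernel be at least as good as another on every instance? And can a nonclassical kernel save anything substantial once the classical direction is given its best step sizes and centering parameters?

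The closest earlier results are lower bounds for whole classes of methods. Todd and Ye [13] showed that long-step methods using the classical direction in a wide neighborhood may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi, and Terlaky [7] used repeated constraints to force nearly $\sqrt n$ turns in the central path. Allamigeon and coauthors [1, 3] obtained bounds exponential in the dimension, on instances of exponential bit length, for methods confined to a neighborhood of a central path. On the positive side, the method of [2] is within a polynomial factor of every path-following method on every instance. None of these results separates one kernel from another.

We prove such a separation for every ordered pair of non-proportional analytic kernels of quadratic growth. On suitable problems, the first kernel reaches the optimum in two iterations. The large-update method with the second needs $\Omega(\sqrt n)$ iterations to halve the gap, even if its step sizes are chosen with full knowledge of the problem. No neighborhood or descent condition is imposed on it. One problem defeats any given finite list of competitors and, unless the first kernel is logarithmic, the classical methods named above (Theorem 13). Thus the first question has a negative answer and the second a positive one.

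The proof starts from a plane containing a two-step route to the optimum. We then attach chains of constraints that do not affect this route, but hold every method close to the plane for $\Omega(\sqrt n)$ iterations. Finally, we show that a method with a different kernel cannot use the route.

The principle that each iteration activates only one more link of a chain is borrowed from lower bounds for oracle methods [6, 11]. Repeating constraints to give them weight is the device of [7], and the primal-dual doubling in Lemma 2 is in the spirit of self-dual embedding [15].

Section 2 fixes the framework. Section 3 constructs the route, and Section 4 the test problem. Section 5 proves the lower bounds and the main theorem. Section 6 treats the Clayton family and the numerical protocol of [5].

We write $e$ for the vector of ones and $|\cdot|$ for the Euclidean norm. Products of vectors, and scalar functions applied to vectors, are taken componentwise.

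## 2 Preliminaries

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank, and $x=s=e$ is feasible. Since $s$ determines $y$, we omit $y$ from the iterates.

**Definition 1.** *In this paper, a kernel is a real-analytic function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that has quadratic growth: $\psi'(v)/v$ lies between two positive constants for large $v$.*

Examples are the logarithmic kernel and the Clayton kernels of [5],

$$\psi_c(v)=\frac{v^2-1}{2}-\log v,\qquad \psi_\lambda(v)=v^2-1-\log v+\frac{v^{-\lambda}-1}{\lambda}\quad(\lambda>0).$$

We put $\psi_0=2\psi_c$. A step of size $\alpha>0$ with kernel $\psi$ and barrier parameter $\mu$ is the unique solution of

$$\Delta x\in\ker A,\qquad \Delta s\in\operatorname{range}A^T,\qquad s\Delta x+x\Delta s=\alpha R(xs), \tag{1}$$

where

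$$R(w)=R_{\psi,\mu}(w)=-\sqrt{\mu w}\;\psi'\big(\sqrt{w/\mu}\big).$$

Our increments include the step size.

The function $R_{\psi,\mu}$ is analytic and has the sign of $\mu-w$. The ratio $R_{\psi,\mu}(w)/w$ is bounded below and tends to $+\infty$ as $w\downarrow0$. Two such functions are proportional only if their barrier parameters agree and their kernels are proportional. Finally, $R_{\psi,\mu}$ is affine exactly when $\psi$ is a multiple of $\psi_c$, and $R_{\psi_c,\mu}(w)=\mu-w$ gives the classical direction.

**Algorithm 1: Large-update method**

Input: a kernel $\psi$, an update parameter $\theta\in(0,1)$, a threshold $\tau>0$, and an accuracy $\varepsilon\in(0,1]$.

1. Put $x=s=e$ and $\mu=1$.
2. As long as $n\mu\ge\varepsilon$:
   - Replace $\mu$ by $(1-\theta)\mu$.
   - As long as $\Phi:=\sum_i\psi(\sqrt{x_is_i/\mu})>\tau$, take a step (1) that keeps $x$ and $s$ positive.

An *iteration* is one step. The *$\gamma$-rule* takes the fraction $\gamma$ of the step to the boundary. More generally, a *run* is any sequence of positive pairs that starts at $(e,e)$ and whose $k$th step solves (1) for some function $R_k$ and some $\alpha_k>0$.

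We describe our problems by classes of identical coordinates. A *weighted system* consists of positive integers $m_1,\dots,m_N$ and an $N$-dimensional subspace $\mathcal L\subset\mathbb R^N\times\mathbb R^N$ on which

$$\sum_i m_i\,\Delta x_i\Delta s_i=0. \tag{2}$$

Its *states* are the points of $(e,e)+\mathcal L$. Its runs are defined by the last equation of (1), with $(\Delta x,\Delta s)\in\mathcal L$.

**Lemma 2.** *For every weighted system there is a linear optimization problem with $n=2\sum_i m_i$ whose runs are those of the system, with each pair $(x_i,s_i)$ and its mirror image $(s_i,x_i)$ repeated $m_i$ times.*

*Proof.* Let $\iota(x,s)\in\mathbb R^n$ list the $x_i$ and then the $s_i$, each $m_i$ times. Choose $A$ with $\ker A=\iota(\mathcal L)$, and put $b=Ae$ and $c=e$. Polarizing (2) shows that $\iota(\Delta s,\Delta x)\perp\ker A$ whenever $(\Delta x,\Delta s)\in\mathcal L$.

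Let $x,s>0$. If $s\Delta x+x\Delta s=0$, then $\Delta x_i\Delta s_i\le0$, with equality only if both factors vanish. By (2), the map $(\Delta x,\Delta s)\mapsto s\Delta x+x\Delta s$ is therefore injective on $\mathcal L$, and hence onto $\mathbb R^N$. Thus the step of the system exists. Its lift solves (1) at the primal point $\iota(x,s)$ and the dual point $\iota(s,x)$, and the solution of (1) is unique. □

## 3 A Two-Step Route to the Optimum

Fix a kernel $\psi$ and $\mu\in(0,1)$, and write $R=R_{\psi,\mu}$. For $0<t<\gamma<1$ with $\mu<1-t$, define

$$w_0=1-t,\qquad \nu=1-\tfrac t2,\qquad \pi(a)=a(2\nu-a),\qquad w_\gamma=\pi(1-\gamma),$$

$$H_\alpha(w)=2w+\alpha R(w),\qquad \alpha_0=-w_0/R(w_0)>0.$$

Then $\pi(w_0)=\pi(1)=H_{\alpha_0}(w_0)=w_0$ and $w_\gamma<w_0$.

**Definition 3.** *The pair $(t,\gamma)$ is suitable if*

$$H_{\alpha_0}>0\ \text{ on }[w_0,\nu^2]\qquad\text{and}\qquad H_{\alpha_0}(w_\gamma)>\gamma(1-\gamma)/t. \tag{3}$$

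*A test set is a finite set $\mathcal W\subset(w_\gamma,w_0]$ containing $w_0$, on which $H_{\alpha_0}$ is positive and the functions $\nu-w$ and $R(w)$ are linearly independent.*

**Lemma 4.** *For every sufficiently small $t$, the pair $(t,\gamma)$ is suitable for all $\gamma$ sufficiently close to $1$.*

*Proof.* We have

$$\frac{H_{\alpha_0}(w)}{w}=2-\frac{R(w)/w}{R(w_0)/w_0}. \tag{4}$$

As $t\downarrow0$, this tends to $1$ uniformly on $[w_0,\nu^2]$. For fixed $t$ it tends to $+\infty$ as $w\downarrow0$. Since $w_\gamma=(1-\gamma)(1+\gamma-t)$, both conditions follow. □

### 3.1 Construction of the Route

Fix a suitable pair and a test set.

**Lemma 5.** *For every large integer $D$ there are $\bar\alpha>0$ and $a_1,\dots,a_D\in[1-\gamma,1]$ such that $\bar w_i=\pi(a_i)$ and $H_i=H_{\bar\alpha}(\bar w_i)$ satisfy $H_i>0$ and*

$$\sum_i\bar w_i=Dw_0,\qquad \sum_iH_i=Dw_0,\qquad \sum_i H_i/a_i=D. \tag{5}$$

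*The list contains the number $1$ and, for each $w\in\mathcal W$, the root $a\le w_0$ of $\pi(a)=w$. It also contains $1-\gamma$, for which $H_i/a_i>\gamma/t$. All but boundedly many entries have a common value $w_0+\mathcal O(1/D)$.*

*Proof.* Write $H=H_\alpha(\pi(a))$ and use $\pi(a)-w_0=(a-w_0)(1-a)$ to get

$$F_\alpha(a):=w_0\Big(\frac Ha-1\Big)-(H-w_0)+\frac{\pi(a)-w_0}{t}=(w_0-a)\Big(\frac Ha-\frac{1-a}{t}\Big).$$

Given the first two equations in (5), the third is equivalent to $\sum_iF_{\bar\alpha}(a_i)=0$. Moreover,

$$F_{\alpha_0}(1-\gamma)>0,\qquad F_{\alpha_0}(w_0)=0,\qquad F_{\alpha_0}(1)=-tw_0<0.$$

Begin the list with $1$ and the required roots. Add one or more copies of $1-\gamma$ so that the sum of $F_{\alpha_0}$ over the list is positive. Next add copies of a variable $a'\in[w_0,1]$, so many that the sum is negative at $a'=1$. It is still positive at $a'=w_0$. Fill the remaining places with a common value $a''$.

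Since $\pi'(w_0)=t\ne0$, the first equation in (5) determines $a''=w_0+\mathcal O(1/D)$. The second, which is linear in $\bar\alpha$, then gives $\bar\alpha=\alpha_0+\mathcal O(1/D)$. Both depend continuously on $a'$, and the estimates are uniform in $a'$.

Each factor of $F_{\bar\alpha}(a'')$ is $\mathcal O(1/D)$, so the filling entries contribute $\mathcal O(1/D)$ to the sum. For large $D$ the sum therefore still changes sign, and it vanishes for some $a'$. The strict inequalities follow by continuity from Definition 3. □

Number the entries so that $a_1=w_0$, $a_2=1$, and $a_D=a''$. The set $I$ of *observed* indices consists of $2$ and one index for each of the required roots, including the index $1$. An index with $a_i=1-\gamma$ is called *blocking*.

For $z=(x,s)\in\mathbb R^D\times\mathbb R^D$, put $W(z)=xs$ and $J_z\Delta z=s\Delta x+x\Delta s$. Thus

$$W(z+\Delta z)=W(z)+J_z\Delta z+W(\Delta z).$$

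Define three linearly independent points by

$$P^0_i=(1,1),\qquad P^1_i=(2\nu-a_i,\ a_i),\qquad P^2_i=(H_i/a_i,\ 0).$$

They satisfy

$$J_{P^0}(P^1-P^0)=-te,\qquad J_{P^1}(P^2-P^1)=\bar\alpha R(\bar w),\qquad J_{P^1}(P^0-P^1)=2(\nu e-\bar w). \tag{6}$$

The first two identities are the step equations for the route $P^0\to P^1\to P^2$. The smallest entry of $P^1$ is $1-\gamma$, so the first step obeys the $\gamma$-rule. The point $P^2$ is strictly complementary.

### 3.2 Geometry of the Route

For $z=\xi_0P^0+\xi_1P^1+\xi_2P^2$ with arbitrary real coefficients,

$$W_i(z)=\xi_0^2+2\nu\xi_0\xi_1+\bar w_i\xi_1^2+H_i\xi_1\xi_2+\frac{H_i}{a_i}\xi_0\xi_2. \tag{7}$$

Using (5), and writing $\kappa=H_1t/w_0>0$, we obtain

$$\frac1De^TW(z)=(\xi_0+\xi_1+\xi_2)(\xi_0+w_0\xi_1),\qquad W_1(z)-W_2(z)=\kappa\xi_0\xi_2. \tag{8}$$

Let $\Pi$ be the plane $\xi_0+\xi_1+\xi_2=1$, and let $E$ be the parallel linear subspace. By (8), $e^TW=0$ on $E$.

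Let $\Sigma$ be the nonnegative part of the line through $P^0$ and $P^1$. It is the segment

$$\xi_2=0,\qquad -1/(\gamma-t)\le\xi_1\le1/\gamma,$$

whose endpoints are determined by a blocking index. The entries with index in $I\cup\{D\}$ are positive on all of $\Sigma$. On $\Sigma$ we also have $W_1=W_2=1-t\xi_1$ and $x_i+s_i=2-t\xi_1>1$.

**Lemma 6.** *The space $E$ contains no nonzero nonnegative vector. For every $z\in\Sigma$, the map $d\mapsto(J_zd)_I$ is injective on $E$.*

*Proof.* A nonnegative $d\in E$ has $W(d)=0$. By (8), it is a multiple of $P^1-P^0$ or of $P^2-P^1$. At a blocking index, each of these vectors has one positive and one negative entry, because $\gamma/t>1+\gamma-t$. Hence $d=0$.

Now suppose that $d\in E$ and $(J_zd)_I=0$. If $z\ne P^1$, then $\xi_0\ne0$ at $z$. Differentiating $W_1-W_2$ shows that $d$ is parallel to $\Sigma$, and then $W_1=1-t\xi_1$ gives $d=0$. If $z=P^1$, use (6) and the independence required of a test set. □

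## 4 The Test Problem and Its Properties

The route is now fixed. The problem depends on a small number $\eta>0$ and a large integer $M$. Constants $C$ and $\mathcal O(\cdot)$ may depend on the route and on the bound $\Lambda$ introduced below. They never depend on $\eta$, $M$, or the run.

### 4.1 Construction

The spaces $\{x+s:(x,s)\in E\}$ and $\{x-s:(x,s)\in E\}$ have dimension at most two. Choose orthonormal families $f^+_j$ and $f^-_j$, $1\le j\le D-2$, in their respective orthogonal complements. Define $p_j,q_j\in\mathbb R^D\times\mathbb R^D$ by letting $(x+s,x-s)$ equal $(f_j^+,f_j^-)$ and $(-f_j^+,f_j^-)$, respectively. Since $4x^Ts=|x+s|^2-|x-s|^2$,

$$e^TW\Big(d+\sum_j(u_jp_j+y_jq_j)\Big)=-\sum_ju_jy_j\qquad(d\in E). \tag{9}$$

Put $T=\lfloor\eta\sqrt M\rfloor\ge1$ and $B=\lfloor M/(2DT)\rfloor$. For small $\eta$ we have $B\ge M/(4DT)\ge2$.

A *chain* consists of real numbers $u_0,\dots,u_T$ and $s_l^+,s_l^-,\sigma_l$, for $1\le l\le T$, subject to

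$$s_l^++s_l^-+y_{l+1}=2\sigma_l,\qquad\text{where } y_l:=s_l^+-s_l^-,\quad y_{T+1}:=0. \tag{10}$$

These equations imply

$$\sum_{l=1}^T\big[u_l(s_l^++s_l^-)+u_{l-1}y_l-2u_l\sigma_l\big]=u_0y_1. \tag{11}$$

A state is specified by a point $\hat z\in\Pi$ and $D-2$ chains, indexed by $j$. Put

$$z=(x,s)=\hat z+\zeta,\qquad \zeta=M^{-1/2}\sum_j\big(u_0^{(j)}p_j+y_1^{(j)}q_j\big).$$

From now on, $\xi_0,\xi_1,\xi_2$ denote the coordinates of $\hat z$. Table 1 lists the classes of the state.

**Table 1: Classes of the weighted system.**

| Kind | Range | Primal entry | Dual entry | Multiplicity |
|---|---|---|---|---|
| Main | $1\le i<D$ | $x_i$ | $s_i$ | $M$ |
| Link | each chain, level $l$, and sign | $x_D+u_l\pm u_{l-1}$ | $s_l^\pm$ | $1$ |
| Balance | each chain and level $l$ | $x_D-2u_l/B$ | $\sigma_l$ | $B$ |
| Remainder | one class | $x_D$ | $s_*$ | $M-(D-2)T(B+2)>0$ |

The last three kinds have total multiplicity $M$, and their primal entries have weighted mean $x_D$. We define $s_*$ so that their dual entries have weighted mean $s_D$.

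**Lemma 7.** *These states form a weighted system with $n=2DM$. In this system, one step with $(\psi,\mu)$ and the $\gamma$-rule, followed by one step to the boundary, reaches an optimal solution.*

*Proof.* Each chain has $3T+1$ free parameters. Hence the number of parameters is $D+3(D-2)T$, which is also the number of classes. The entries in Table 1 determine $z$ and the chains, and therefore $\hat z$, so the affine parametrization is injective.

For the difference of two states, (11) gives

$$\sum_{\text{classes}} m\,\Delta x\Delta s=M\,e^TW(\Delta z)+\sum_j\Delta u_0^{(j)}\Delta y_1^{(j)}.$$

This vanishes by (9).

If all $u_l$ vanish and all dual entries in the chains equal $\hat s_D$, then $\zeta=0$ and the state is $\hat z$ with each pair repeated $M$ times. Taking $\hat z=P^0,P^1,P^2$ and using (6) proves the remaining claims. □

### 4.2 Confinement to the Plane

**Lemma 8.** *In every run, $u_T=0$ in every chain at the iterates $0,\dots,T$.*

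*Proof.* Call level $l$ *idle* if $u_{l-1}=u_l=0$ and $s_l^+=s_l^-=\sigma_l$. Initially all levels are idle.

The three classes of an idle level carry the same pair, so they have the same right-hand side in (1). With $\chi_l=\sigma_l/x_D>0$, this gives

$$\Delta s_l^++\Delta s_l^--2\Delta\sigma_l=-\chi_l(2+4/B)\Delta u_l,\qquad \Delta y_l=-2\chi_l\Delta u_{l-1}.$$

Suppose that levels $l_0,\dots,T$ are idle, and put $\chi_{T+1}=0$. Then (10) yields

$$\big[\chi_l(2+4/B)+2\chi_{l+1}\big]\Delta u_l=0\qquad(l\ge l_0).$$

Thus $u_{l_0},\dots,u_T$ remain zero, and levels $l_0+1,\dots,T$ remain idle. Induction completes the proof. □

Let $\mathcal E$ be $1/M$ times the sum of the complementarity products of all links.

**Lemma 9.** *For small $\eta$, the iterates $0,\dots,T$ of every run satisfy*

$$|z|\le C,\qquad |\zeta|\le C\eta,\qquad |u_l|/B\le C\eta^2,\qquad 0\le\mathcal E\le C\eta^2.$$

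*Their duality gap is $\big(1-t\xi_1-\xi_2+\mathcal O(\eta)\big)n$.*

*Proof.* Positivity of the classes gives $z>0$ and $|u_{l-1}|\le x_D+u_l$. By Lemma 8, $|u_l|\le Tx_D$.

Similarly, (10) gives $|y_l|\le s_l^++s_l^-\le2\sigma_l+|y_{l+1}|$. Hence

$$|y_l|\le s_l^++s_l^-\le2\sum_{l'}\sigma_{l'}\le 2Ms_D/B\le8DTs_D.$$

It follows that $|\zeta|\le C\eta|z|$.

By Lemma 6 and compactness, the norm of a vector in $E$ is at most a constant times the norm of its negative part. Apply this to $\hat z-P^0\ge-P^0-\zeta$. We obtain $|z|\le C(1+|\zeta|)\le C(1+\eta|z|)$. For small $\eta$, the first three bounds follow.

By (11), the link products of one chain add up to

$$x_D\sum_l(s_l^++s_l^-)+2\sum_lu_l\sigma_l+u_0y_1\le CT^2,$$

which bounds $\mathcal E$.

Finally, by (2) the weighted mean of the products equals the weighted mean of $x+s-1$ over the classes. This is $D^{-1}e^T(x+s)-1$, which by (5) equals $\xi_0+w_0\xi_1+\mathcal O(\eta)$. □

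### 4.3 Short and Long Steps

An error $\mathcal O(\eta)$ in each of $T$ steps could accumulate. We rule this out by showing that oscillation of the observed coordinates transfers complementarity to the links, whose total is bounded by Lemma 9.

Fix $w_-\in(0,1-t/\gamma)$. Call an iterate of index at most $T$ *near* if $|\xi_2|\le\delta$. Positivity at a blocking index then places $z$ within $C(\delta+\eta)$ of $\Sigma$. We fix $\delta\le1/4$ so small that, for small $\eta$, every near iterate has the following properties:

- The entries of $z$ with index in $I\cup\{D\}$ are at least $1/C$, and $x_i+s_i\ge1$ for all $i$.
- $|d|\le C|(J_zd)_I|$ for all $d\in E$, by Lemma 6 and compactness.
- $W_1(z)$ and $W_2(z)$ exceed $w_-$, and the duality gap exceeds $w_-n$.

Consider a step of size $\alpha$ from a near iterate of index $k<T$. Let $h$ be its right-hand side in (1), and put

$$\ell=|h_I|,\qquad \beta=\alpha+\frac1M\sum_{\text{classes}}m|h|\ \ge\ \ell.$$

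Lemma 9 and the second property give

$$h_I=(J_{\hat z}\Delta\hat z)_I+\mathcal O(\eta),\qquad |\Delta\hat z|+|\Delta z|\le C(\ell+\eta). \tag{12}$$

Call the step *short* if $\ell\le\eta$, and *long* otherwise. A long step satisfies

$$\eta\le\beta,\qquad |\Delta\hat z|\le C\beta,\qquad W(\Delta z)=W(\Delta\hat z)+\mathcal O(\eta\beta). \tag{13}$$

Put $\omega=|\Delta z_I|^2$ for a short step and $\omega=0$ for a long one.

**Lemma 10.** *If $R_k(w)\ge-\Lambda w$ for all $w>0$, then*

$$\omega\le C\eta\beta+C_1\Delta\mathcal E, \tag{14}$$

*where $C_1>0$ is the same constant for all steps.*

*Proof.* For a long step, $|\Delta\mathcal E|\le C\eta^2\le C\eta\beta$, so (14) holds for any fixed $C_1$.

Let the step be short. Every class other than a link has an entry that is at least $1/C$ and changes by at most $C\eta$. If its two increments have the same sign, then $s|\Delta x|+x|\Delta s|=|h|$. Otherwise their product is nonpositive. In either case,

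$$\Delta x\Delta s\le C\eta|h|.$$

For an observed class we have the stronger estimate

$$\Delta x\Delta s=\frac{h^2-s^2\Delta x^2-x^2\Delta s^2}{2xs}\le C\eta|h|-\frac{\Delta x^2+\Delta s^2}{C_1}.$$

By (2), it follows that

$$\frac1M\sum_{\text{links}}\Delta x\Delta s\ge\frac{\omega}{C_1}-C\eta\beta.$$

The product of a link changes by $h+\Delta x\Delta s$, and $M^{-1}\sum_{\text{links}}h\ge-\Lambda\alpha\mathcal E\ge-C\eta\beta$. Adding the two estimates proves (14). □

## 5 Complexity Analysis for Linear Optimization

### 5.1 Large-Update Competitors

We use three conditions on the functions $R_k$ of a run. The last one says that they differ detectably from the two right-hand sides that, by (6), span the directions of $\Pi$ at $P^1$.

- **(C1)** $R_k(w)\ge-\Lambda w$ for all $w>0$.
- **(C2)** $R_k\le-1/\Lambda$ and $|R_k'|\le\Lambda$ on $[w_-,1]$.
- **(C3)** The steps split into at most $\Lambda$ consecutive blocks. For each block there is $g\in\mathbb R^I$ with $|g|\le\Lambda$, orthogonal to $\nu e-\bar w_I$ and to $R(\bar w_I)$, such that its steps satisfy
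$$g^TR_k(w)\ge|R_k(w)|\qquad\text{for all positive }w\in\mathbb R^I\text{ with }|w-\bar w_I|\le1/\Lambda.$$

**Proposition 11.** *For sufficiently small $\eta$, all iterates of a run that has at most $T$ steps and satisfies (C1)–(C3) are near.*

*Proof.* We assume that iterates $0,\dots,k$ are near and prove the same for iterate $k+1$.

*Step 1: the total length is bounded.* For $i=1,2$, write $w=W_i(z)$ and $f=h_i/w$. Positivity of the new iterate gives $f>-2$, and the arithmetic–geometric mean inequality gives

$$w^+\le w(1+f/2)^2\le w\exp f.$$

By (C2) and induction, $w\in(w_-,1]$ and $f\le-\alpha/\Lambda$ at steps $0,\dots,k$. Hence $\sum\alpha\le\Lambda(\log(1/w_-)+2)$ over these steps.

By (2), the sum of $mh$ over the classes is the increment of the weighted sum of the products. That weighted sum is $\mathcal O(M)$ at every iterate. By (C1), the negative terms $mh$ of one step have total size $\mathcal O(\alpha M)$. Summing over the steps, and then summing (14), gives

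$$\sum\beta\le C,\qquad \sum\omega\le C\eta. \tag{15}$$

*Step 2: away from $P^1$ the run stays close to $\Sigma$.* Fix $r\in(0,1)$, and let $C_r$ denote constants that may also depend on $r$. Suppose that $|\xi_0|\ge r$ at iterates $0,\dots,k$.

Put $G=W_1(z)-W_2(z)$. By (8), (12), and (C2),

$$G=\kappa\xi_0\xi_2+\mathcal O(\eta),\qquad h_1-h_2=\kappa(\xi_0\Delta\xi_2+\xi_2\Delta\xi_0)+\mathcal O(\eta),\qquad |h_1-h_2|\le\Lambda\alpha|G|.$$

Since $\alpha$ and $\Delta\xi_0$ are bounded,

$$|\xi_2|+|\Delta\xi_2|\le C_r(|G|+\eta). \tag{16}$$

Now $\Delta G=h_1-h_2+W_1(\Delta z)-W_2(\Delta z)$. For a short step, the last difference is at most $\omega$ in absolute value. For a long step it is $\kappa\Delta\xi_0\Delta\xi_2+\mathcal O(\eta\beta)$, by (13). In both cases,

$$|G^+|+\eta\le(1+C_r\beta)(|G|+\eta)+\omega.$$

Initially $G=0$, so (15) gives $|G|\le C_r\eta$ throughout. By (16), $|\xi_2|\le C_r\eta$ at iterate $k+1$. This iterate is near if $\eta$ is small.

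*Step 3: close to $P^1$ the run cannot advance.* Otherwise, let $k_1\le k$ be the first index with $|\xi_0|<r$, and put $d_j=|z^j-P^1|$. Step 2 gives

$$d_{k_1}\le Cr+C_r\eta.$$

Let $\rho$ be a small constant, so that $d_j\le\rho$ implies that iterate $j$ is near and that (C3) applies to its observed products. We show by induction that $d_j\le\rho$ from $k_1$ on. Assume this for $k_1\le j\le k$.

By (6), $g^T(J_{P^1}d)_I=0$ for all $d\in E$. Thus (C3) and (12) give, at each of these steps,

$$\ell\le g^Th_I\le C\rho(\ell+\eta)+C\eta.$$

For small $\rho$ this implies $\ell\le C\eta$ and $|\Delta z|\le C\eta$. In particular, $d_{k+1}\le2\rho$. Also $|W(\Delta z)_I|\le\omega+C\eta\beta$ for both short and long steps. By (15), these quadratic terms have sum $\mathcal O(\eta)$.

At all the iterates concerned, the same orthogonality gives

$$g^TW(z)_I=g^T\bar w_I+\mathcal O(\rho^2+\eta).$$

Summing the increments of $g^TW(z)_I$ over each block therefore yields $\sum\ell\le C(\rho^2+\eta)$. Summing the increments of $W(z)_I$ then yields

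$$|W(z^{k+1})_I-\bar w_I|\le C(d_{k_1}+\rho^2+\eta).$$

On the other hand,

$$W(z^{k+1})-\bar w=J_{P^1}(\hat z^{k+1}-P^1)+\mathcal O(\rho^2+\eta).$$

By Lemma 6,

$$d_{k+1}\le C(d_{k_1}+\rho^2+\eta),$$

with $C$ independent of $\rho$ and $r$. Choose first $\rho$, then $r$, and finally $\eta$ sufficiently small. Then $d_{k_1}\le\rho$ and $d_{k+1}\le\rho$, which completes both inductions. □

### 5.2 The Classical Newton Direction

Centering steps violate (C2), and their total length need not be bounded. The classical direction therefore needs a separate argument.

**Proposition 12.** *Suppose that $1$, $w$, and $R(w)$ are linearly independent on $\mathcal W$. For sufficiently small $\eta$, all iterates are near in every run of at most $T$ steps with*

$$R_k(w)=\mu_k-w,\qquad 0\le\mu_k\le1,\qquad 0<\alpha_k\le1. \tag{17}$$

*Proof.* The vectors $e,\bar w,H,H/a$ are linearly independent on $I$. Indeed, indices $1$ and $2$ remove $H/a$ from any relation, and the hypothesis handles the rest. Choose $g\in\mathbb R^I$ whose inner products with these vectors are $0,0,1,1$.

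Put $G=g^TW(z)_I$. By (7) and (12), at a near iterate,

$$G=\xi_2(1-\xi_2)+\mathcal O(\eta),\qquad -\alpha G=g^Th_I=(1-2\xi_2)\Delta\xi_2+\mathcal O(\eta).$$

Hence

$$|\xi_2|\le C(|G|+\eta),\qquad |\Delta\xi_2|\le C(\alpha|G|+\eta). \tag{18}$$

We have $\beta\le C\alpha$ and $G^+=(1-\alpha)G+g^TW(\Delta z)_I$. The last term is $\mathcal O(\omega)$ for a short step. For a long step it is

$$-(\Delta\xi_2)^2+\mathcal O(\eta\beta)=\mathcal O\big(\alpha(G^2+\eta)\big).$$

Lemma 10 therefore gives a fixed $C_2>0$ such that

$$|G^+|\le(1-\alpha)|G|+C\alpha(G^2+\eta)+C_2\Delta\mathcal E.$$

As long as the iterates are near and $G^2\le\eta$, the quantity $V=|G|-C_2\mathcal E$ satisfies

$$V^+\le(1-\alpha)V+C\eta\alpha.$$

Initially $V\le0$, so $V\le C\eta$ and $|G|\le C\eta$, also at the next iterate. By (18), that iterate has $|\xi_2|\le C\eta$. For small $\eta$, both assumptions persist. □

### 5.3 The Separation Theorem

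**Theorem 13.** *Let $\psi,\varphi_1,\dots,\varphi_m$ be kernels in the sense of Definition 1, with no $\varphi_j$ a multiple of $\psi$. Fix $\theta,\theta_1,\dots,\theta_m\in(0,1)$ and $\bar\tau>0$. For every $\gamma<1$ sufficiently close to $1$, there are $c_0>0$ and an integer $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there is a linear optimization problem with $n$ variables and feasible start $x=s=e$ such that:*

*(a) In Algorithm 1 with $\psi$, $\theta$, $\tau=n$, and the $\gamma$-rule, the second search line meets the boundary at an optimal primal-dual solution.*

*(b) In Algorithm 1 with $\varphi_j$, $\theta_j$, any $\tau\le\bar\tau n$, and arbitrary step sizes, $x^Ts>n/2$ throughout the first $c_0\sqrt n$ iterations.*

*(c) If $\psi$ is not a multiple of $\psi_c$, the conclusion of (b) also holds for every run satisfying (17).*

*Proof.* Let $\mu$ be the first power of $1-\theta$ with $\psi(\mu^{-1/2})>1$, and put $R=R_{\psi,\mu}$. Choose $w_-<1$ larger than $1/2$ and than every $1-\theta_j$.

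Quadratic growth gives $v^2\le C(1+\varphi_j(v))$. A competitor updates its barrier parameter $\mu'$ only when $\Phi\le\tau$, and at that moment $x^Ts/\mu'\le C(1+\bar\tau)n$. Thus, until the gap is halved, $\mu'$ is bounded below. The competitors use functions from a fixed finite set $\mathcal R$, in a bounded number of consecutive blocks.

For each $\tilde R\in\mathcal R$, there is at most one $\nu$ with $\tilde R\in\operatorname{span}\{\nu-w,R\}$. To see this, suppose first that $R$ is affine. Then membership would make both kernels multiples of $\psi_c$, which is excluded. If $R$ is not affine, the spans for two different values of $\nu$ meet only in the multiples of $R$, and $\tilde R$ is not one of them.

Choose $t$ outside these finitely many exceptions, and so small that Lemma 4 applies and

$$1-t>\max\{w_-,\mu\},\qquad \psi\big(\sqrt{(1-t)/\mu}\big)>1.$$

Let $\gamma$ be so close to $1$ that $(t,\gamma)$ is suitable and $1-t/\gamma>w_-$.

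The functions $\nu-w$ and $R$ have different zeros, so each triple $\nu-w,R,\tilde R$ is linearly independent. Independent analytic functions remain independent on every interval, and hence on some finite subset of it. We can therefore choose a test set close to $w_0$ on which all these triples are independent. In case (c) we include the triple $1,w,R$.

For each $\tilde R$, linear algebra now provides a vector $g$ with the orthogonality required in (C3) and with $g^T\tilde R(\bar w_I)>|\tilde R(\bar w_I)|$. Continuity gives (C3) for large $\Lambda$. Condition (C1) follows from quadratic growth, and (C2) from $\mu'<w_-$.

Take $D$ so large that $\Phi>n$ at $P^1$ for the pair $(\psi,\mu)$. This is possible because all but boundedly many $\bar w_i$ tend to $w_0$. The algorithm in (a) then uses $\mu$ in both of its steps, and Lemma 7 proves (a).

Fix $\eta$ small enough for Propositions 11 and 12, and let $M$ be large. If a competitor halved the gap within $T$ steps, its run up to the first such iterate would contradict the relevant proposition. Since $n=2DM$ and $T=\lfloor\eta\sqrt M\rfloor$, this proves (b) and (c) with $n_0=2D$. □

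**Remark 14.** Condition (17) includes every choice $\mu_k=\sigma_kx^Ts/n$ with centering parameter $\sigma_k\in[0,1]$ and step size at most one. The classical short-step method halves the gap from a centered start in $\mathcal O(\sqrt n)$ iterations on every problem [14, Chapter 5]. The order in (c) is therefore optimal.

## 6 Application to the Clayton Kernels

### 6.1 Tuning the Parameter

In the Clayton family, the competitor may even change its kernel at every iteration.

**Theorem 15.** *Let $\lambda_0\ge0$, $\delta_0>0$, and $0<\mu_-<\mu_+<1$. For $\psi=\psi_{\lambda_0}$ and $\gamma$ sufficiently close to $1$, the problems in Theorem 13 can be chosen so that the conclusion of (b) also holds for every run whose steps use arbitrary step sizes and arbitrary pairs $(\psi_{\lambda_k},\mu_k)$ with*

$$\lambda_k\ge\delta_0,\qquad |\lambda_k-\lambda_0|\ge\delta_0,\qquad \mu_-\le\mu_k\le\mu_+.$$

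*Proof.* In the preceding proof, also require $w_->\mu_+$. The functions

$$R_{\psi_\lambda,\mu'}(w)=\mu'-2w+\mu'(\mu'/w)^{\lambda/2}$$

satisfy (C1) and (C2) uniformly, because $\lambda(\mu_+/w_-)^{\lambda/2}$ is bounded. Since $R(w)/w$ is decreasing, (4) shows that $H_{\alpha_0}>0$ on $(0,w_0]$.

Add the test points $w_*,2w_*,\dots,2^6w_*$, where $w_*<\mu_-/2$ and $2^6w_*$ is below all other test points. Take $\gamma$ so close to $1$ that $w_\gamma<w_*$. On the new points, let $g$ have the coefficients of

$$Q(X)=\sum_{j=0}^6g_jX^j=(X-1)^2(X-2)^2(X-2^{-\lambda_0/2})^2,$$

and let it vanish elsewhere. Its inner product with the function $w^p$ is $w_*^pQ(2^p)$. Hence $g$ annihilates $\nu-w$ and $R$, while

$$g^TR_{\psi_\lambda,\mu'}(\bar w_I)=\mu'(\mu'/w_*)^{\lambda/2}Q(2^{-\lambda/2})>0$$

for every permitted $\lambda$.

As $\lambda\to\infty$, the entry of $R_{\psi_\lambda,\mu'}(w)$ belonging to $w_*$ is positive, and the ratio of every other entry to it tends to zero. This is uniform in $\mu'$ and in $w$ close to $\bar w_I$. Since $g_0>0$, a fixed multiple of $g$ satisfies (C3) for all large $\lambda$. Compactness handles the remaining values. Proposition 11 applies with a single block. □

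The choice $\lambda=\frac12\log n-1$ recommended in [5] is covered when $n$ is large, $\theta$ is fixed, and $\tau=\mathcal O(n)$. Indeed, $\psi_\lambda(v)\ge(v-1)^2$ for every $\lambda$, so the barrier parameter stays in a fixed interval until the gap is halved.

For this choice, [5] bounds each outer iteration by $\mathcal O(\sqrt n\log n)$ steps. Taking $\lambda_0=0$ shows that this bound is attained up to the factor $\log n$ on problems that the logarithmic kernel solves in two iterations.

### 6.2 The Numerical Protocol

The experiments in [5] use $\tau=n$ and $\gamma=0.9$, and most of the reported sole wins occur at $\theta=0.7$. These values already permit a separation.

**Proposition 16.** *Let $\psi=\psi_c$, or $\psi=\psi_\lambda$ with $0<\lambda\le8$. If $\theta=0.7$ and every $\theta_j\ge0.7$, then Theorem 13 holds for $\gamma=0.9$, with $n/2$ replaced by $0.4n$.*

*Proof.* Take $w_-=0.4$. We verify the necessary strict inequalities at $t=1/2$, where $1-t/\gamma=4/9$. They persist when $t$ is moved slightly to avoid the exceptional values.

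The first step reaches $P^1$ for any barrier parameter below $1$. At $w_0=1/2$ we have

$$\psi\big(\sqrt{w_0/0.3}\big)\le 2/3,\qquad \psi\big(\sqrt{w_0/0.09}\big)\ge\psi_c\big(\sqrt{w_0/0.09}\big)>1.4.$$

For large $D$, the second step therefore uses $\mu=0.09$.

Put $p=1+\lambda/2\in[1,5]$, with $p=1$ for $\psi_c$. Up to a positive factor, $-R(w)/w$ equals

$$\varrho(w)=2-\mu/w-(\mu/w)^p.$$

Since $\varrho<2<2\varrho(w_0)$, (4) gives the first condition in (3).

As $w_\gamma=0.14$, the second condition is $\varrho(w_\gamma)<\frac57\varrho(w_0)$, or

$$(9/14)^p-\tfrac57(0.18)^p>2/35.$$

The left side is at least $0.8\,(9/14)^5>0.087$, so it holds. The rest of the proof of Theorem 13 is unchanged. □

If the second step is also damped by $0.9$, the chosen kernel reduces the gap to about $0.05n$ in two iterations. Its competitors need $\Omega(\sqrt n)$ iterations to reach $0.4n$.

### 6.3 Discussion

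Theorem 13 can be applied in turn to each member of a finite list of pairwise non-proportional kernels. With $\gamma$ close to one and an optimality test at the boundary point, a test set can thus be assembled to give each kernel any prescribed number of sole wins. A record of wins such as that in [5] cannot extend to all linear optimization problems.

The results have three limitations.

- The problems are tailored to the winning kernel, have real data, and are analyzed in exact arithmetic. They say nothing about typical instances.
- Exact termination requires accepting the boundary point when it is optimal. If that step is damped, we do not bound the subsequent iterations.
- The lower bounds do not cover separate primal and dual step sizes or higher-order correctors.

## Conclusion

Every analytic kernel of quadratic growth solves in two iterations some problems on which any given finite list of non-proportional large-update competitors from the same class needs $\Omega(\sqrt n)$ iterations, whatever their step sizes. Every nonlogarithmic kernel in this class achieves the same separation from the classical Newton direction under (17), and there the order $\sqrt n$ for halving the gap is optimal. The choice of kernel can therefore matter in a way that no step-size rule repairs, although no choice is best on all problems.

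It remains open whether comparable separations occur on natural random families, and whether they persist for methods with higher-order correctors.
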